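# Sensitivity-Based Distributed Optimal Control of Convex Agents with Random Couplings: Exact Large-Degree Limit and Optimal Accuracy per Communication Round

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the continuous-time optimal control problem of distributed model predictive control on $d$-regular networks of $N$ agents, in the limit $d\to\infty$ with $d\ge\log N$. The coupling weights are i.i.d., symmetrically distributed and of size $d^{-1/2}$. The agents and their initial states are drawn independently of the weights. For linear agents with convex input constraints and smooth, strongly convex costs, three results are proved for every horizon and coupling strength. First, the central solution is asymptotically described by one agent driven by two Gaussian trajectories. Second, a sensitivity-based algorithm with a local memory term has an exactly determined limiting error, which decays geometrically in the number of communication rounds. Third, on locally tree-like graphs, an averaged variant of this algorithm attains the smallest limiting mean square error of all distributed algorithms after every fixed number of rounds. A variant that solves one local problem per round attains exactly twice this error. For nonlinear agents, a necessary and sufficient convergence criterion is obtained under an existence and Lipschitz hypothesis. The results concern a single optimal control problem, not closed-loop stability.

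## 1 Introduction

Cooperative distributed model predictive control (DMPC) replaces a central controller by agents that jointly solve an optimal control problem (OCP). Message exchange often dominates the running time, so only a few communication rounds fit into a sampling step. The accuracy reached after a given number of rounds is therefore a basic measure of a distributed algorithm.

Sensitivity-based algorithms [2] need little communication. Each agent adds to its own cost the first-order effect of its decisions on its neighbors. Pierer von Esch, Völz and Graichen [1] give such an algorithm for continuous-time neighbor-affine systems, with one exchange of state and adjoint trajectories per iteration. They prove linear convergence for sufficiently short horizons. Later work enforces local convergence by transformed primal-dual updates [3] and treats asynchronous execution [4].

These results do not say how accurate a distributed algorithm *can* be after $q$ rounds, or whether exchanging sensitivities is enough to reach that accuracy. Spatial decay estimates for linear-quadratic networks [5,6] give upper bounds on the required communication range. Message passing for convex problems converges under diagonal dominance [7]. Neither approach determines the optimal error for a constrained, strongly coupled network.

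This contribution determines that error for random couplings. Each agent has $d$ neighbors, with weights of random sign and size $d^{-1/2}$. At this scale the interaction remains of order one and differs from agent to agent, unlike in mean-field control [8]. The scale is classical for uncontrolled random networks [9], and disordered control problems have been studied by non-rigorous methods of statistical physics [10].

For linear agents with convex input constraints and smooth, strongly convex costs, the following is shown in the large-degree limit.

1. The optimal cost per agent and the empirical distribution of the optimal trajectories converge to those of an explicit single-agent problem (Theorem 2).
2. A corrected sensitivity-based algorithm converges geometrically for every horizon and coupling strength. Its mean square error after $q$ rounds tends to $e_q$ or $2e_q$, depending on the variant, where $e_q$ comes from a deterministic recursion (Theorem 2).
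3. On locally tree-like graphs, no $q$-round algorithm has an error below $e_q$, even with unlimited computation and message size (Theorem 3).

Theorem 1 gives the corresponding convergence criterion for nonlinear agents, provided that the single-agent problem has a solution with a globally Lipschitz response.

The methods build on approximate message passing, and the memory term is an Onsager correction [11,13]. Such iterations were used to characterize convex minimizers in [12,14], and for vector-valued variables in [15]. Starting from the stationary distribution follows [11,14], and martingale iterates appear in [20]. Polynomial approximation with tree counting is due to [16], with sparse matrices treated in [17]. The two-copy argument is related to bivariate uniqueness [18], and lower bounds through trees appear in [19]. The new steps are the solution of the trajectory-valued self-consistency equations by means of causality, a dissipation inequality that gives convergence without any smallness condition, and the identification of the iterates with the best local estimates of the constrained optimal input.

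Section 2 states the problem and Section 3 the algorithm. Section 4 contains the analysis, Section 5 an example and Section 6 the conclusion. The lemmas are proved in the appendices.

Throughout, $\mathcal H=L^2(0,T;\mathbb R^r)$, and $\top$ denotes the adjoint. The operator $a\otimes b$ maps $e$ to $\langle b,e\rangle a$. Random elements $a,b$ are called uncorrelated if $\mathbb E[a\otimes b]=0$. For a family indexed by the agents, $|a|_N^2=N^{-1}\sum_i\|a_i\|^2$. A function $\psi$ is pseudo-Lipschitz if $|\psi(a)-\psi(b)|\le c(1+\|a\|+\|b\|)\|a-b\|$. Constants $c$ may change from line to line and never depend on $N$, $d$ or the graph.

## 2 Problem statement

The agents are the $N$ vertices of a simple $d$-regular graph with neighborhoods $\mathcal N_i$. They have the neighbor-affine dynamics
$$
\dot x_i=f(x_i,u_i)+E(x_i)v_i,\qquad v_i=\sum_{j\in\mathcal N_i}\Gamma_{ij}y_j,\qquad y_i=\phi(x_i),\qquad x_i(0)=x_{i,0}. \tag{1}
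$$
The *type* $\xi_i$ of an agent consists of its initial state, from a compact set, and its class, from a finite list. The class determines $f,E,\phi$, the costs $l,V$ and the input set $\mathbb U$. This dependence is suppressed in the notation. All functions are continuously differentiable, and the coupling strength is contained in $E$. Agent $i$ knows its type and the weights $\Gamma_{ij},\Gamma_{ji}$ for $j\in\mathcal N_i$.

**Assumption 1.** A sequence of graphs with $d\to\infty$ and $d\ge\log N$ is given. For ordered pairs of neighbors, the variables $\sqrt d\,\Gamma_{ij}$ are independent copies of a fixed bounded, symmetrically distributed variable of variance one. All other entries of $\Gamma$ vanish. The types are i.i.d. with a fixed law and are independent of $\Gamma$.

All network limits refer to this sequence. Complete graphs are included.

For a symmetric $n\times n$ matrix $Z$ with independent, symmetrically distributed entries, [21, Corollary 3.12] states that
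$$\mathbb P(\|Z\|\ge3\sigma+t)\le n\exp\big(-t^2/(c\sigma_*^2)\big),$$
where $\sigma^2=\max_i\sum_j\mathbb EZ_{ij}^2$, $\sigma_*=\max_{ij}\|Z_{ij}\|_\infty$ and $c$ is universal. Apply this to the symmetric dilation of $\Gamma$, and note that $\|\Gamma\|\le c\sqrt d$ always holds. It follows that, for some $K\ge1$,
$$
\mathbb P(\|\Gamma\|>K)\le2e^{-d},\qquad \sup_d\mathbb E\,e^{t\|\Gamma\|}<\infty\quad\text{for every }t. \tag{2}
$$

### 2.1 Central optimal control problem

Write $X_i=(u_i,x_i,x_i(T))$, an element of $L^2\times L^2\times\mathbb R^n$. The central OCP is
$$
\min_u\ J(u)=\sum_i\ell(X_i),\qquad \ell(X)=V(x(T))+\int_0^Tl(x,u)\,d\tau, \tag{3}
$$
subject to (1) and $u_i(\tau)\in\mathbb U$.

Its first-order conditions have a local part and a coupling part. For given $v,\pi\in\mathcal H$, the local part is
$$
\begin{aligned}
&\dot x=f(x,u)+E(x)v, && x(0)=x_0,\\
&-\dot\lambda=\partial_x\big[l+\lambda^\top(f+Ev)+\pi^\top\phi\big], && \lambda(T)=\partial_xV(x(T)),\\
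&u(\tau)\in\arg\min_{\mathbb U}\,\big[l(x,\cdot)+\lambda^\top f(x,\cdot)\big].
\end{aligned}\tag{4}
$$
The *message* of an agent is $z=(y,\mu)$, with $y=\phi(x)$ and $\mu=E(x)^\top\lambda$. The coupling part is
$$
(v_i,\pi_i)=(\mathbf\Gamma z)_i:=\sum_{j\in\mathcal N_i}\mathbf\Gamma_{ij}z_j,\qquad \mathbf\Gamma_{ij}=\operatorname{diag}(\Gamma_{ij},\Gamma_{ji}). \tag{5}
$$
Thus $\pi_i$ is the sensitivity of the other agents' costs to $y_i$.

### 2.2 Estimates for convex agents

**Assumption 2.** In each class, $f=Ax+Bu$, $\phi=Cx$, and $E$ is constant. The set $\mathbb U$ is closed and convex and contains zero. The functions $l$ and $V$ are $m$-strongly convex with $M$-Lipschitz gradients.

No stability or controllability is required, and some classes may be unactuated. Under Assumption 2, problem (3) has a unique solution $X_i^*$, with input $u_i^*$ and total cost $J^*$. This solution is characterized by (4) and (5).

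Solving the local state equation gives
$$X=X_0+\tilde Hu+\tilde Gv,\qquad y=y_0+Hu+Gv,$$
where $\tilde G$, $H$ and $G$ are Hilbert–Schmidt operators. Conditions (4) become
$$
\mu=\tilde G^\top\nabla\ell(X)+G^\top\pi,\qquad \langle\tilde H^\top\nabla\ell(X)+H^\top\pi,\,u'-u\rangle\ge0\quad\text{for all admissible }u'.
$$
Let $\delta$ denote the difference of two solutions of (4) with the same type. Adding the two variational inequalities yields
$$
\langle\delta\mu,\delta v\rangle-\langle\delta\pi,\delta y\rangle
=\langle\delta\nabla\ell,\delta X\rangle-\langle\tilde H^\top\delta\nabla\ell+H^\top\delta\pi,\delta u\rangle\ \ge\ m\|\delta X\|^2. \tag{6}
$$

The operator $G$ is a Volterra operator whose kernel is bounded by a constant $\bar k>0$ common to all classes. In the equivalent norm $\|a\|_\beta^2=\int_0^Te^{2\beta(\tau-T)}\|a(\tau)\|^2d\tau$, Young's inequality gives $\|G^\top a\|_\beta\le(\bar k/\beta)\|a\|_\beta$. The choice $\beta=2K\bar k$ leads to
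$$
\|\delta y\|\le c\|\delta X\|,\qquad \|\delta\mu\|_\beta\le c\|\delta X\|+\tfrac1{2K}\|\delta\pi\|_\beta. \tag{7}
$$
Both (6) and (7) hold for every horizon.

## 3 Distributed solution via corrected sensitivities

For linear $\phi$, the algorithm of [1] solves (4) with $(v,\pi)=\mathbf\Gamma z^{q-1}$ in iteration $q$. The received sum contains the neighbors' reaction to the agent's own earlier message. Each neighbor contributes only $O(1/d)$ to this reaction, but the contributions add up to order one. The algorithm below removes the reaction from the received sum and models it in the local OCP.

### 3.1 Extended local optimal control problem

Let $\Sigma$ and $\Pi$ be bounded operators on $\mathcal H$, and set $\mathcal O(y,\mu)=(\Sigma\mu,-\Pi y)$. A *response* to a field $h=(w,p)\in\mathcal H^2$ is a solution of (4) with
$$
(v,\pi)=h-\mathcal Oz,\qquad\text{that is,}\qquad v=w-\Sigma\mu,\quad \pi=p+\Pi y. \tag{8}
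$$
Its message is written $z=F(\xi,h)$.

Suppose that Assumption 2 holds and $\Sigma,\Pi\succeq0$. With $a=-\Sigma^{1/2}\mu$, equations (4) and (8) are the optimality conditions of the local OCP
$$
\begin{aligned}
\min_{u,\,a}\quad&\ell(X)+\langle p,y\rangle+\tfrac12\langle y,\Pi y\rangle+\tfrac12\|a\|^2\\
\text{s.t.}\quad&\dot x=Ax+Bu+E(w+\Sigma^{1/2}a),\quad x(0)=x_0,\quad u(\tau)\in\mathbb U .
\end{aligned}\tag{9}
$$
Here $\Pi$ adds curvature to the sensitivity term, and $a$ represents a change of the neighbors' influence that the agent may request at a price.

The objective of (9) is strongly convex in $(u,a)$, and its gradient is Lipschitz in $(u,a,x_0,h)$. Hence the response is unique, and $(X,z)$ is Lipschitz in $(x_0,h)$, uniformly for bounded $\|\mathcal O\|$. For two responses of the same type, (6) and (7) give
$$
\begin{aligned}
\langle\delta\mu,\delta w\rangle-\langle\delta y,\delta p\rangle&\ge\langle\delta y,\Pi\delta y\rangle+\langle\delta\mu,\Sigma\delta\mu\rangle+m\|\delta X\|^2,\\
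\|\delta\mu\|_\beta&\le c\|\delta X\|+\tfrac12\|\delta p\|_\beta .
\end{aligned}\tag{10}
$$

For a random message $z$, define the block-diagonal operator $\mathcal M(z)=\mathbb E[y\otimes y]\oplus\mathbb E[\mu\otimes\mu]$.

**Definition 1.** Let $Q^*=Q_y^*\oplus Q_\mu^*\succeq0$ be trace class. The triple $(\Sigma,\Pi,Q^*)$ is *consistent* if two conditions hold:

- There is a continuous response map $F$ that is Lipschitz in $h$, uniformly in $\xi$.
- For $h^*=(w^*,p^*)\sim N(0,Q^*)$ independent of $\xi$, the message $z^*=(y^*,\mu^*)=F(\xi,h^*)$ satisfies
$$
\mathcal M(z^*)=Q^*,\qquad \mathbb E[(\mu^*-\Pi w^*)\otimes w^*]=0,\qquad \mathbb E[(y^*+\Sigma p^*)\otimes p^*]=0. \tag{11}
$$

These equations involve one random agent and no graph. Its response to $h^*$ is denoted by $X^\infty$, with input $u^\infty$.

**Lemma 1.** *Under Assumption 2, for every $T>0$ there is a consistent triple with $\Sigma,\Pi\succeq0$.*

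*Proof.* See Appendix A. ∎

Under Assumption 2, any such triple is fixed from now on.

### 3.2 Sensitivity-based algorithm

Set $\bar z^{-1}=\mathbb Ez^*$. For $q\ge0$, define recursively
$$
Q^q=\mathcal M(\bar z^{q-1}),\qquad D^q=Q^*-Q^q,\qquad \bar z^q=\mathbb E[z^*\mid\xi,\bar h^q]. \tag{12}
$$
Here $\bar h^0,\dots,\bar h^q,h^*$ is a centered Gaussian sequence, independent of $\xi$, with independent increments and covariances $Q^0,\dots,Q^q,Q^*$.

This is well defined by induction. If $Q^0\preceq\dots\preceq Q^q\preceq Q^*$, then $\bar z^{-1},\dots,\bar z^q,z^*$ is a martingale, and Jensen's inequality gives $Q^q\preceq Q^{q+1}\preceq Q^*$. Write $D^q=D_y^q\oplus D^q_\mu$ and
$$
\bar u^q=\mathbb E[u^\infty\mid\xi,\bar h^q],\qquad e_q=\mathbb E\|u^\infty-\bar u^q\|^2. \tag{13}
$$

**Algorithm 1** (corrected sensitivity-based solution of OCP (3)).

Initialize $z_i^{-2}=0$ and $z_i^{-1}=\bar z^{-1}$. For $q=0,1,\dots$, each agent performs the following steps.

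1. Form the field $h_i^q=(w_i^q,p_i^q)$ by
$$
w_i^q=\sum_{j\in\mathcal N_i}\Gamma_{ij}y_j^{q-1}+\Sigma\mu_i^{q-2},\qquad p_i^q=\sum_{j\in\mathcal N_i}\Gamma_{ji}\mu_j^{q-1}-\Pi y_i^{q-2}. \tag{14}
$$
2. Compute $(u_i^q,z_i^q)$ according to the chosen variant.
   - *Sampled variant:* take the response to $h_i^q$. For $q=0$, take instead the response to $h_i^0+\eta_i^0$, with an independent sample $\eta_i^0\sim N(0,D^0)$.
   - *Averaged variant:* take the mean of the response to $h_i^q+\eta$ over $\eta\sim N(0,D^q)$.
3. Send $z_i^q$ to the neighbors.

All agents know $\bar z^{-1}$, so $u_i^q$ is available after $q$ communication rounds. Each round transmits one output trajectory and one sensitivity trajectory per agent. Under Assumption 2, all iterates satisfy the input constraints.

## 4 Convergence and optimality analysis

### 4.1 Preliminaries and the nonlinear case

Let $\eta^q\sim N(0,D^q)$, $q\ge0$, be independent of each other and of all variables in (12). Put $\zeta=(\xi,\eta^0)$ and $\zeta_i=(\xi_i,\eta_i^0)$, and write Step 2 as $z_i^q=\Phi^q(\zeta_i,h_i^q)$. The *limit process* is defined by
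$$
\text{averaged: } h^q=\bar h^q;\qquad\quad \text{sampled: } h^0=\bar h^0,\quad h^q=\bar h^q+\eta^q\ \ (q\ge1), \tag{15}
$$
together with $z^{-1}=\bar z^{-1}$ and $z^q=\Phi^q(\zeta,h^q)$.

The analysis also uses the non-backtracking recursion
$$
\check z^{-1}_{j\to i}=\bar z^{-1},\qquad \check h^q_{j\to i}=\sum_{k\in\mathcal N_j\setminus\{i\}}\mathbf\Gamma_{jk}\check z^{q-1}_{k\to j},\qquad \check z^q_{j\to i}=\Phi^q(\zeta_j,\check h^q_{j\to i}). \tag{16}
$$
The field $\check h_j^q$ is the corresponding sum over all of $\mathcal N_j$.

**Lemma 2.** *Suppose that Assumption 1 holds and that a consistent triple is used. Then the following holds for both variants and every fixed $q$.*

*(a) Let $\psi$ be continuous, and pseudo-Lipschitz in all arguments except $\xi$, uniformly in $\xi$. Then, in probability,*
$$N^{-1}\sum_i\psi(\zeta_i,h_i^0,\dots,h_i^q)\to\mathbb E\psi(\zeta,h^0,\dots,h^q).$$

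*(b) Let $I$ be the set of agents whose ball of radius $q+2$ is a tree. Then $N^{-1}\sum_{i\in I}\|h_i^q-\check h_i^q\|^2\to0$ in probability.*

*Proof.* See Appendix B. ∎

In the sampled variant, the iterates satisfy (4) exactly. For $q\ge1$, equations (8) and (14) show that their defect in the coupling condition (5) is
$$
r^q=h^q-\mathcal Oz^q-\mathbf\Gamma z^q=h^q-h^{q+1}-\mathcal O(z^q-z^{q-1}). \tag{17}
$$

**Theorem 1.** *Suppose that Assumption 1 holds and that the possibly nonlinear agents admit a consistent triple. For the sampled variant and $q\ge1$, the defect $|r^q|_N^2$ converges in probability to a constant $R_q$, and*
$$
\operatorname{tr}D^q\le R_q\le2(1+\|\mathcal O\|)^2\operatorname{tr}D^q.
$$
*Hence the limiting defect in the central first-order conditions vanishes as $q\to\infty$ if and only if $\operatorname{tr}D^q\to0$.*

*Proof.* By Lemma 2(a), $R_q$ is the second moment of the last expression in (17), evaluated on the limit process. By (12) and (15),
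$$\mathbb E\|h^q-h^{q+1}\|^2=\mathbb E\|z^q-z^{q-1}\|^2=2\operatorname{tr}D^q.$$
This gives the upper bound. The variable $h^{q+1}-\bar h^q\sim N(0,D^q)$ is independent of $(\bar h^q,h^q,z^q,z^{q-1})$, which gives the lower bound. ∎

### 4.2 Convergence for arbitrary horizons

For convex agents, the criterion of Theorem 1 is always satisfied.

**Lemma 3.** *Under Assumption 2, there are $c>0$ and $\rho\in(0,1)$ such that $\operatorname{tr}D^q+e_q\le c\rho^q$ for all $q\ge0$.*

*Proof.* See Appendix C. ∎

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, and let $T>0$ be arbitrary.*

*(a) Let $\psi(\xi,X)$ be continuous, and pseudo-Lipschitz in $X$ uniformly in $\xi$. Then $N^{-1}\sum_i\psi(\xi_i,X_i^*)\to\mathbb E\psi(\xi,X^\infty)$ in probability. In particular,*
$$J^*/N\to\mathbb E\,\ell(X^\infty).$$

*(b) For every $q\ge0$, in probability and in mean,*
$$
|u^q-u^*|_N^2\to\begin{cases}e_q&\text{for the averaged variant},\\ 2e_q&\text{for the sampled variant},\end{cases}
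$$
*where $e_q\le c\rho^q$.*

*Proof.* We first show that a small defect implies a small error. Let $\|\Gamma\|\le K$. Consider local solutions of (4) with defect $r=(r_v,r_\pi)$ in (5), and let $\delta$ denote their difference from the central solution. Then
$$\delta v=\Gamma\delta y+r_v,\qquad \delta\pi=\Gamma^\top\delta\mu+r_\pi.$$
The matrix $\Gamma^\top$ acts pointwise in time, so its norm is at most $K$ in the weighted norm as well. Thus (7) gives $|\delta\mu|_N\le c(|\delta X|_N+|r|_N)$. When (6) is summed over the agents, the terms containing $\Gamma$ cancel, and
$$m|\delta X|_N^2\le(|\delta\mu|_N+|\delta y|_N)\,|r|_N\le c(|\delta X|_N+|r|_N)\,|r|_N.$$
Consequently,
$$
|\delta X|_N\le c\,|r|_N. \tag{18}
$$

For the sampled variant, combine (18) with (2), Theorem 1 and Lemma 3. For every $s\ge1$, with probability tending to one,
$$
|X^s-X^*|_N\le c\rho^{s/2}, \tag{19}
$$
where $c$ does not depend on $s$.

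Estimate (19) also holds for the averaged variant. In that case, the limiting second moments of $h^{s+1}-h^s$ and $z^s-z^{s-1}$ both equal $\operatorname{tr}(Q^{s+1}-Q^s)\le\operatorname{tr}D^s$, which bounds (17). Moreover, the averaged response differs from the exact response to $h_i^s$ by at most $c(\operatorname{tr}D^s)^{1/2}$. Applying (18) to these exact responses proves the claim.

For (a), use the sampled variant. Since $h^s\sim N(0,Q^*)$, Lemma 2(a) gives $N^{-1}\sum_i\psi(\xi_i,X_i^s)\to\mathbb E\psi(\xi,X^\infty)$ for every $s\ge1$. Now apply (19) and let $s\to\infty$.

For (b), let $s>q$. In the averaged variant, Lemma 2(a) and the martingale property give
$$|u^q-u^s|_N^2\to\mathbb E\|\bar u^q-\bar u^s\|^2=e_q-e_s.$$
In the sampled variant, the limiting inputs at steps $q$ and $s$ are conditionally independent copies of $u^\infty$ given $(\xi,\bar h^q)$. Hence $|u^q-u^s|_N^2\to2e_q$. Using (19) and letting $s\to\infty$ proves convergence in probability.

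Finally, comparison with the input $u=0$ and Gronwall's inequality give $|u^*|_N\le e^{c(1+\|\Gamma\|)}$. The Lipschitz property of the response gives $|u^q|_N\le c_q(1+\|\Gamma\|)^{q+1}(1+|\eta^0|_N)$. By (2), both quantities have bounded moments of every order, so the convergence also holds in mean. ∎

### 4.3 Optimality for a fixed number of communication rounds

A *$q$-round algorithm* is any measurable rule that computes $\hat u_i$ from the types and incident weights of the agents within distance $q$ of $i$. It may also use the graph, all distributions, and shared randomness that is independent of the data. This covers every method with $q$ neighbor-to-neighbor exchanges, whatever its message size.

The graphs are *locally tree-like* if, for each fixed radius, the fraction of agents whose ball of that radius is a tree tends to one. Such sequences with $d\ge\log N$ exist, because for $d\ge3$ and $k\ge3$ there are $d$-regular graphs of girth at least $k$ with at most $4d^k$ vertices [22].

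**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and that the graphs are locally tree-like. For every $T>0$, every $q\ge0$ and every sequence of $q$-round algorithms,*
$$
\liminf\ \mathbb E\,|\hat u-u^*|_N^2\ge e_q.
$$
*The averaged variant of Algorithm 1 attains this bound for all $q$ simultaneously.*

*Proof.* Fix $s>q$ and use the averaged variant. Let $i$ be an agent whose ball of radius $s+2$ is a tree, and let $\check u_i^s$ be the averaged input that Step 2 assigns to the field $\check h_i^s$.

Construct a second copy $\check u_i^{s\prime}$ by keeping the data available to a $q$-round algorithm at $i$ and resampling all other data. The conditional mean is the best estimator, so
$$
\mathbb E\|\hat u_i-\check u_i^s\|^2\ge\tfrac12\,\mathbb E\|\check u_i^s-\check u_i^{s\prime}\|^2. \tag{20}
$$

Apply the central limit argument of Appendix B, Step 1, to both copies, moving from depth $q+1$ towards $i$. At depth $q+1$, the messages of the two copies are independent, and their means tend to $\bar z^{-1}$. At depth $q$, the two limiting fields are therefore jointly Gaussian, with covariance $Q^{s-q}$ each and cross-covariance $Q^0$.

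Suppose that two such fields have covariance $Q^t$ and cross-covariance $Q^k$, with $k\le t$. They can be written as a common $N(0,Q^k)$ part plus independent $N(0,Q^t-Q^k)$ parts. Given the common part and the common type, the resulting messages are independent, and each has conditional mean $\bar z^k$. By (12), the fields one level closer to $i$ have covariance $Q^{t+1}$ and cross-covariance $Q^{k+1}$.

By induction, the fields at $i$ have covariance $Q^s$ and cross-covariance $Q^q$. Hence the right-hand side of (20) tends to $\mathbb E\|\bar u^s-\bar u^q\|^2=e_q-e_s$.

Now average over these agents, whose fraction tends to one. By Lemma 2(b) and the moment bounds, $\check u^s$ may be replaced by $u^s$ in mean square. Theorem 2(b) and the triangle inequality then give
$$
\liminf\big(\mathbb E|\hat u-u^*|_N^2\big)^{1/2}\ge\sqrt{e_q-e_s}-\sqrt{e_s}.
$$
Letting $s\to\infty$ proves the bound. Attainment is Theorem 2(b). ∎

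**Remark 1.** Theorems 2(b) and 3 hold with the same proofs if the input error, including (13), is measured only on the sampling interval $[0,\Delta t)$. They therefore also cover the part of the input that a DMPC scheme applies.

**Remark 2.** The consistent triple depends on the law of the types, but not on the graph or the realized data. Lemma 1 proves its existence without giving a numerical method. The averaged variant also requires a Gaussian expectation in each round. The sampled variant needs only one solution of (9) per round.

## 5 Analytical example

Consider the scalar agents
$$
\dot x_i=u_i+g\sum_{j\in\mathcal N_i}\Gamma_{ij}x_j,\qquad l=\tfrac12(x^2+u^2),\qquad V=\tfrac12x^2,\qquad \mathbb U=\mathbb R,
$$
with $g\ne0$ and equiprobable initial states $\pm1$. Here $\mu=g\lambda=-gu$. The response is linear in $(x_0,h)$. Let $L$ denote its part that acts on $h$.

The blocks $L_{\mu w}$ and $L_{yp}$ are injective for all $\Sigma,\Pi\succeq0$. To see this, set $x_0=0$. If $p=\mu=0$, then (10) gives $X=0$, and the state equation gives $w=0$. If $w=y=0$, then again $X=0$, so $\lambda=0$, and the adjoint equation gives $p=0$.

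**No finite number of rounds suffices.** By (12),
$$D_\mu^{q+1}\succeq L_{\mu w}D_y^qL_{\mu w}^\top,\qquad D_y^{q+1}\succeq L_{yp}D_\mu^qL_{yp}^\top.$$
Since $D_y^0=Q_y^*\ne0$, it follows that $D_\mu^q\ne0$ for all odd $q$, and hence for all $q$ by monotonicity. Thus $e_q=g^{-2}\operatorname{tr}D_\mu^{q+1}>0$, and the lower bound of Theorem 3 is never trivial in this example.

**The uncorrected iteration diverges for strong coupling.** Run the undamped algorithm of [1] from $x_i^0=\lambda_i^0\equiv x_{i,0}$ on graphs whose girth tends to infinity. It uses the response for $\Sigma=\Pi=0$. In this case $L_{yp}=-\Sigma_0$ and $L_{\mu w}=g^2\Pi_0$, where $\Sigma_0,\Pi_0$ are injective and independent of $g$. They are positive semidefinite by (21) in Appendix A.

The contributions of different initial states to $x_i^{2k}$ are orthogonal. An agent at distance $2k$ contributes along a single path, through $2^{2k}$ orthogonal monomials in the weights. Keeping only the monomial that alternates between $L_{\mu w}$ and $L_{yp}$ gives
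$$
\liminf\mathbb E\|x_i^{2k}\|^2\ge g^{4k}\|(\Sigma_0\Pi_0)^k\mathbf 1\|^2\ge c\,(g^2\kappa)^{2k}.
$$
Here $b=\Pi_0^{1/2}\mathbf 1$, $S=\Pi_0^{1/2}\Sigma_0\Pi_0^{1/2}$ and $\kappa=\langle b,Sb\rangle/\|b\|^2>0$. The last step uses $\Pi_0^{1/2}(\Sigma_0\Pi_0)^k\mathbf 1=S^kb$ and $\|S^kb\|\ge\kappa^k\|b\|$.

For $g^2\kappa>1$, the uncorrected iterates therefore grow exponentially. Theorem 2 applies to Algorithm 1 for every $g$.

## 6 Conclusion

For convex agents on randomly coupled networks of large degree, the central OCP reduces to the single-agent equations (9) and (11). The operators in these equations provide a local correction under which sensitivity exchange converges for every horizon and coupling strength. On locally tree-like graphs, one output trajectory and one sensitivity trajectory per round are asymptotically as useful as unrestricted messages.

Two questions remain open. In closed loop, the states become correlated with the weights, so the analysis does not cover later MPC steps. For nonlinear agents, the existence of a consistent triple with a globally Lipschitz response is a hypothesis, and Theorem 1 concerns first-order conditions only.

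## Appendix A: Proof of Lemma 1

**Step 1: Operator bounds.** Let $\Psi(w,p)$ be the optimal value of (9). For all $b\in\mathcal H$,
$$
\begin{aligned}
0&\le\Psi(w+b,p)-\Psi(w,p)-\langle\mu,b\rangle\le\tfrac12\langle b,(M\tilde G^\top\tilde G+G^\top\Pi G)b\rangle,\\
0&\ge\Psi(w,p+b)-\Psi(w,p)-\langle y,b\rangle\ge-\tfrac12\langle b,(m^{-1}HH^\top+G\Sigma G^\top)b\rangle.
\end{aligned}\tag{21}
$$
Both upper bounds follow by keeping the minimizer $(u,a)$ fixed. The function $\Psi$ is convex in $w$, so the first upper bound identifies $\mu$ as its gradient, and the first lower bound follows. The second lower bound follows from strong convexity, by minimizing
$$\tfrac m2\|\delta u\|^2+\tfrac12\|\delta a\|^2+\langle b,H\delta u+G\Sigma^{1/2}\delta a\rangle.$$

By Section 2.2, a product of $k$ operators $G$, from arbitrary classes, has norm at most $e^{\beta T}2^{-k}$. The Neumann series for the equations
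$$
\bar\Pi=\mathbb E[M\tilde G^\top\tilde G+G^\top\bar\Pi G],\qquad \bar\Sigma=\mathbb E[m^{-1}HH^\top+G\bar\Sigma G^\top]
$$
therefore converge in trace norm to positive semidefinite solutions. The operator intervals $[0,\bar\Sigma]$ and $[0,\bar\Pi]$ are convex and compact in trace norm. On these intervals, convergence of matrix entries implies convergence in trace norm.

**Step 2: A regularized fixed point.** Fix $R>0$ and $\varepsilon\in(0,1]$, and let
$$\mathcal K=[0,\bar\Sigma]\times[0,\bar\Pi]\times\{Q=Q_y\oplus Q_\mu\succeq0:\operatorname{tr}Q\le R\}.$$
Let $(b_k)$ be an orthonormal basis of $\mathcal H$. Let $\gamma=\sum_k2^{-k}\gamma_kb_k$ with independent standard normal $\gamma_k$, and let $\gamma'$ be an independent copy. For $(\Sigma,\Pi,Q)\in\mathcal K$, let $h=(w,p)$ be the sum of an $N(0,Q)$ variable and the independent term $\varepsilon(\gamma,\gamma')$. Set $z=F(\xi,h)$.

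On the span of finitely many basis vectors, the map $b\mapsto\mathbb E\Psi(w+b,p)$ is a Gaussian convolution and hence smooth. Its Hessian at zero has the entries
$$
\langle b_k,\Pi^+b_j\rangle=\varepsilon^{-1}2^j\,\mathbb E[\gamma_j\langle b_k,\mu\rangle]. \tag{22}
$$
By (21), these entries define an operator $\Pi^+\in[0,\bar\Pi]$. In the same way, the negative Hessian in $p$ defines $\Sigma^+\in[0,\bar\Sigma]$. Finally, set
$$Q^+=\vartheta\mathcal M(z),\qquad \vartheta=R/\max\{R,\mathbb E\|z\|^2\}.$$
This defines a map from $\mathcal K$ to itself.

The map is continuous. First, Gaussian fields with covariances $Q,Q'$ can be coupled with mean square distance $\|Q^{1/2}-Q'^{1/2}\|_{HS}^2\le\|Q-Q'\|_1$, by the Powers–Størmer inequality. Second, (8) implies
$$F_{\mathcal O'}(\xi,h)=F_{\mathcal O}\big(\xi,\,h+(\mathcal O-\mathcal O')F_{\mathcal O'}(\xi,h)\big),$$
so changing $\mathcal O$ changes the response by at most $c\|\mathcal O-\mathcal O'\|(1+\|h\|)$. Hence $z$ depends continuously on the triple in mean square. By (22), so does the image triple in trace norm.

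The state and adjoint equations give the Sobolev bound $\|z\|_{H^1}\le c(1+\|h\|)$. Since $H^1$ embeds compactly into $L^2$, the operators $Q^+$ lie in a trace-norm compact set that does not depend on $\varepsilon$. Schauder's theorem now provides a fixed point.

Moreover,
$$
\mathbb E[\mu\otimes w]=\Pi^+\operatorname{Cov}(w),\qquad \mathbb E[y\otimes p]=-\Sigma^+\operatorname{Cov}(p). \tag{23}
$$
If $Q$ is supported on finitely many basis vectors, this is Gaussian integration by parts. The general case follows by truncating $Q$, because both sides are continuous in $Q$.

**Step 3: The cutoff is inactive.** In this step, constants do not depend on $R$ or $\varepsilon$. At a fixed point, (23) and $\vartheta\le1$ give
$$
\mathbb E\langle\mu,w\rangle-\mathbb E\langle y,p\rangle\le\mathbb E\langle y,\Pi y\rangle+\mathbb E\langle\mu,\Sigma\mu\rangle+c.
$$
Apply (10) to the responses to $h$ and to $0$. The latter response is bounded and independent of $h$. After taking expectations, the quadratic terms in $\Pi$ and $\Sigma$ cancel, which leaves
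$$\mathbb E\|X\|^2\le c(1+\mathbb E\|y\|+\mathbb E\|\mu\|).$$
At the fixed point we also have $\mathbb E\|p\|_\beta^2\le\mathbb E\|\mu\|_\beta^2+c$. The second line of (10) therefore gives $\mathbb E\|\mu\|^2\le c(1+\mathbb E\|X\|^2)$. Together with $\|y\|\le c\|X\|$, this yields
$$\mathbb E\|X\|^2\le c\big(1+(\mathbb E\|X\|^2)^{1/2}\big).$$
Hence $\mathbb E\|z\|^2\le c$, and $\vartheta=1$ for sufficiently large $R$.

**Step 4: Removing the regularization.** By compactness, the fixed points converge along a sequence $\varepsilon\to0$. By the mean square continuity shown in Step 2, the identities $Q=\mathcal M(z)$ and (23) pass to the limit. This gives (11). ∎

## Appendix B: Proof of Lemma 2

The following regression fact is used here and in Appendix C.

**(R)** Let $Y$ be a square-integrable function of $(\zeta,w,p)$ that is uncorrelated with $w$. If $(w,w')$ is centered, jointly Gaussian and independent of $(\zeta,p)$, then $Y$ is uncorrelated with $w'$. The same holds with $w$ and $p$ interchanged.

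Indeed, $\mathbb E[\langle b,w'\rangle\mid\zeta,w,p]$ lies in the closed linear span of the coordinates of $w$.

Both limit processes (15) satisfy, for all $q,s\ge0$,
$$
\mathbb E[w^q\otimes w^s]=\mathbb E[y^{q-1}\otimes y^{s-1}],\qquad \mathbb E[p^q\otimes p^s]=\mathbb E[\mu^{q-1}\otimes\mu^{s-1}], \tag{24}
$$
$$
\mathbb E[(\mu^q-\Pi w^q)\otimes w^q]=0,\qquad \mathbb E[(y^q+\Sigma p^q)\otimes p^q]=0. \tag{25}
$$
In (24), both sides equal the corresponding block of $Q^{\min(q,s)}$, by the martingale property. The only exception is the sampled variant with $q=s\ge1$, where both sides equal the block of $Q^*$.

For the sampled variant with $q\ge1$, identity (25) is (11). In the remaining cases, $h^q$ is one of two independent summands of an $N(0,Q^*)$ field, and (25) follows from (11) and (R).

Fix a finite number of iterations and $\varepsilon\in(0,1]$.

**Step 1: Gaussian limit on the tree.** Consider (16) on the infinite $d$-regular tree, with arbitrary continuous maps of polynomial growth in place of $\Phi^q$. The incoming message histories at a vertex are i.i.d. They are independent of the incident weights and of the vertex's own $\zeta$. By the Khintchine inequality in Hilbert space and induction, all moments of fields and messages are bounded uniformly in $d$.

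Suppose that the message histories up to step $q-1$ converge in law. By the moment bounds, they can be coupled to i.i.d. copies of their limit with vanishing mean square error. This replacement changes the weighted sums by $o(1)$ in mean square, because the weights are centered and independent. The central limit theorem in Hilbert space then shows that the fields up to step $q$ have a centered Gaussian limit, independent of $\zeta$.

The covariances of this limit are the second moments of the messages, as in (24). Its $w$- and $p$-parts are independent, because $\mathbb E[\Gamma_{ij}\Gamma_{ji}]=0$. By continuity, the messages up to step $q$ converge as well, which closes the induction.

The argument applies jointly to several recursions that share the incident weights. For the maps $\Phi^q$, identity (24) shows that the limit is the process (15).

**Step 2: Polynomial approximation.** Run a second recursion (16), marked by a tilde, with maps $P^q$ that are chosen inductively. Each $P^q$ is a finite sum of terms of the form

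(bounded continuous function of $\zeta$) × (monomial in the coordinates of $h$) × (fixed vector).

Its messages and fields thus lie in finite-dimensional spaces. Such maps are dense in $L^2$ of the limit law of $(\zeta,\tilde h^q)$. Choose $P^q$ within distance $\varepsilon$ of $\Phi^q$ in that space.

In the joint limit of Step 1,
$$
\|\tilde h^q-h^q\|_{L^2}=\|\tilde z^{q-1}-z^{q-1}\|_{L^2},\qquad \|\tilde z^q-z^q\|_{L^2}\le\varepsilon+c\|\tilde h^q-h^q\|_{L^2}.
$$
All these differences are therefore $O(\varepsilon)$, with constants that do not depend on the polynomials.

Define
$$\tilde{\mathcal O}^q(y,\mu)=-\big(\mathbb E[\partial_pP_y^q]\,\mu,\ \mathbb E[\partial_wP^q_\mu]\,y\big),$$
where the expectations are taken under the limit law. By Gaussian integration by parts, $(\mathbb E[\partial_wP_\mu^q]-\Pi)\tilde w^q$ is the orthogonal projection of $\tilde\mu^q-\Pi\tilde w^q$ onto the linear functions of $\tilde w^q$. By (25) and (R), the corresponding projection of $\mu^q-\Pi w^q$ is zero. The first projection therefore has norm $O(\varepsilon)$.

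The second moments of $\tilde w^q$ equal those of $\tilde y^{q-1}$. The same reasoning applies to $\tilde p^q$ and $\tilde\mu^{q-1}$. Hence
$$
\|(\tilde{\mathcal O}^q-\mathcal O)\tilde z^{q-1}\|_{L^2}=O(\varepsilon). \tag{26}
$$

**Step 3: The memory term on the tree.** Put $\tilde z_j^q=P^q(\zeta_j,\tilde h_j^q)$. We have
$$\tilde h_j^q=\tilde h^q_{j\to i}+\mathbf\Gamma_{ji}\tilde z_{i\to j}^{q-1},\qquad \tilde z^{q-1}_{i\to j}=\tilde z_i^{q-1}+O(d^{-1/2}).$$
Here and in the rest of this step, error bounds hold in every $L^k$. Taylor's formula gives
$$
\tilde z_j^q=\tilde z^q_{j\to i}+\partial_hP^q(\zeta_j,\tilde h^q_{j\to i})\,\mathbf\Gamma_{ji}\tilde z_i^{q-1}+O(1/d).
$$
Multiplying by $\mathbf\Gamma_{ij}$ and summing over $j$ yields
$$
(\mathbf\Gamma\tilde z^q)_i=\tilde h_i^{q+1}+\Big[\sum_j\mathbf\Gamma_{ij}\,\partial_hP^q(\zeta_j,\tilde h^q_{j\to i})\,\mathbf\Gamma_{ji}\Big]\tilde z_i^{q-1}+O(d^{-1/2}).
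$$
The bracket is a sum of $d$ i.i.d. terms of size $1/d$, and in each term the derivative is independent of the two weights. The diagonal blocks carry the centered factor $\Gamma_{ij}\Gamma_{ji}$. The off-diagonal blocks carry $\Gamma_{ij}^2$ or $\Gamma_{ji}^2$. Thus the bracket tends to $-\tilde{\mathcal O}^q$ in every $L^k$, and
$$
\mathbb E\big\|\tilde h_i^{q+1}-(\mathbf\Gamma\tilde z^q)_i-\tilde{\mathcal O}^q\tilde z_i^{q-1}\big\|^2\to0. \tag{27}
$$

**Step 4: Transfer to arbitrary regular graphs.** Run the polynomial recursion on the given graph. Let $\Theta_i$ be a product of a bounded function of $\zeta_i$ and of coordinates of the $\tilde h_i^q$ and $(\mathbf\Gamma\tilde z^q)_i$.

Expanding $\Theta_i$ gives a fixed finite linear combination of sums over graph homomorphisms from a rooted tree, with the root mapped to $i$. Each tree edge carries one weight, and each tree vertex carries a bounded function of $\zeta$. The non-backtracking rule requires certain pairs of tree vertices to have distinct images.

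Consider a tree with $k$ edges. Each term is $O(d^{-k/2})$. Its expectation vanishes unless every image edge is covered at least twice, so the image has at most $k/2$ edges. Group the terms according to which tree vertices have the same image. This pattern determines the expectation and whether the restrictions are met. There are two cases.

- If the image contains a cycle, it has at most $k/2$ vertices. The pattern then has at most $d^{k/2-1}$ embeddings and contributes $O(1/d)$.
- If the image is a tree with $k'\le k/2$ edges, the pattern has $d^{k'}(1+O(1/d))$ embeddings in every $d$-regular graph.

Hence $\mathbb E\Theta_i$ differs from its value on the infinite tree by $O(1/d)$, uniformly in $i$ and in the graph. In particular, (27) holds on the given graph.

For $i\ne i'$, only pairs of intersecting images contribute to $\operatorname{Cov}(\Theta_i,\Theta'_{i'})$. If the two trees have $k$ edges in total, the union of the images is connected and has at most $k/2+1$ vertices, two of which are prescribed. So this covariance is also $O(1/d)$.

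Gaussian laws are determined by their moments. It follows that $(\zeta_i,\tilde h_i^0,\dots,\tilde h_i^q)$ converges in law to its tree limit, with bounded moments, uniformly in $i$. Distinct agents are asymptotically independent, uniformly over pairs. The empirical averages of $\psi$ over these variables therefore converge in probability to $\mathbb E\psi(\zeta,\tilde h^0,\dots,\tilde h^q)$.

**Step 5: Comparison with Algorithm 1.** By the choice of $P^q$, together with (26) and (27), the variables $(\tilde h_i^q,\tilde z_i^q)$ satisfy
$$h^q=\mathbf\Gamma z^{q-1}+\mathcal Oz^{q-2},\qquad z_i^q=\Phi^q(\zeta_i,h_i^q)$$
up to defects whose limiting root mean square is $O(\varepsilon)$. The initial conditions agree with those of Algorithm 1.

On the event $\|\Gamma\|\le K$, this recursion is Lipschitz in $|\cdot|_N$. Induction on $q$ gives
$$
\limsup\ \mathbb E\big[\mathbf 1_{\{\|\Gamma\|\le K\}}\,|h^q-\tilde h^q|_N^2\big]=O(\varepsilon^2).
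$$
Combining this with (2) and Steps 2 and 4, and letting $\varepsilon\to0$, proves (a).

For $i\in I$, the pair $(\check h_i^q,\tilde h_i^q)$ has the same law as on the infinite tree. By Step 2, its limiting root mean square distance is $O(\varepsilon)$. Letting $\varepsilon\to0$ proves (b). ∎

## Appendix C: Proof of Lemma 3

Let $h=\bar h^q+\eta$ and $h'=\bar h^q+\eta'$, with independent $\eta,\eta'\sim N(0,D^q)$. Let $\delta$ denote the difference of the two responses for the same type $\xi$. By (11) and (12),
$$
\mathbb E[\delta h\otimes\delta h]=2D^q,\qquad \mathcal M(\delta z)=2D^{q+1},\qquad \mathbb E\|\delta u\|^2=2e_q.
$$
Let $\Omega$ be multiplication by $e^{2\beta(\tau-T)}$, and define
$$
a_q=\operatorname{tr}(\Pi D_y^q)+\operatorname{tr}(\Sigma D_\mu^q),\qquad b_q=\operatorname{tr}(\Omega D_\mu^q),\qquad \sigma_q=\tfrac12\mathbb E\|\delta X\|^2\ge e_q.
$$

By (11) and (R), the variables $\mu-\Pi w$ and $\mu'-\Pi w'$ are uncorrelated with both $w$ and $w'$. Hence
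$$\mathbb E\langle\delta\mu,\delta w\rangle=2\operatorname{tr}(\Pi D_y^q),\qquad\text{and likewise}\qquad -\mathbb E\langle\delta y,\delta p\rangle=2\operatorname{tr}(\Sigma D_\mu^q).$$
Take expectations in the first line of (10) and in the square of the second line. For a constant $c_1>0$ independent of $q$, this gives
$$
a_q\ge a_{q+1}+m\sigma_q,\qquad b_{q+1}\le\tfrac12b_q+c_1\sigma_q.
$$
Put $\alpha=m/(4c_1)$ and $\mathcal E_q=a_q+\alpha b_q\ge0$. The two inequalities combine to
$$
\mathcal E_q-\mathcal E_{q+1}\ge\tfrac m2\sigma_q+\alpha b_{q+1}. \tag{28}
$$

On the other hand, $\operatorname{tr}D_y^{q+1}\le c\sigma_q$ by (7), and $\operatorname{tr}D_\mu^{q+1}\le e^{2\beta T}b_{q+1}$. Since $\Sigma$ and $\Pi$ are bounded, (28) implies
$$
\mathcal E_{q+1}+\operatorname{tr}D^{q+1}+e_q\le c(\sigma_q+b_{q+1})\le c_2(\mathcal E_q-\mathcal E_{q+1})
$$
for some $c_2>0$. Therefore $\mathcal E_{q+1}\le\rho\,\mathcal E_q$ with $\rho=c_2/(1+c_2)<1$, and $\operatorname{tr}D^{q+1}+e_q\le c_2\,\mathcal E_0\,\rho^q$. ∎
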